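# Smooth Elimination of Inequality Constraints under a Constant Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper studies when a degenerate system of smooth constraints can be replaced, with additional variables, by a nondegenerate one. A set is shown to be locally the image of an orthant under a $C^k$ map that is open with a linear rate if and only if it has a $C^k$ description whose gradients have constant rank along each face. Janin's constant rank constraint qualification implies this condition; the Mangasarian–Fromovitz qualification does not suffice. If the feasible set is compact, $k\ge2$, and the condition holds at every feasible point, then the whole set is a $C^k$ image of a compact set satisfying the linear independence qualification. Local optima, Karush–Kuhn–Tucker (KKT) points and strong second order points then correspond, for all $C^2$ objectives at once. Such a feasible set is also the image of a compact manifold without boundary, with no spurious local optima, on which every second order critical point projects to a KKT point. Applications to continuous-time programming are given.

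**Keywords** Nonlinear programming · Continuous-time programming · Constant rank condition · Squared slack variables · Smooth parametrizations

**Mathematics Subject Classification (2020)** 90C30 · 90C46 · 49J53

## 1 Introduction

The replacement of an inequality $g\ge0$ by the equation $g=\sigma^2$ goes back at least to Valentine [16]. Under the linear independence constraint qualification (LICQ), the new equations define a manifold. No spurious local optimum is created, and second order critical points on the manifold give KKT points. See Ding and Wright [5] and Levin, Kileel and Boumal [9]. The latter authors study parametrizations with these two properties in general, verify them for several families of sets, including simplices, and raise the question of their existence for a given set.

The constant rank constraint qualification (CRCQ) of Janin [7] covers both LICQ and linear constraints. Several consequences of LICQ survive under it. Second order conditions were obtained by Andreani et al. [1], and a relaxed version was introduced by Minchenko and Stakhovski [11]. Lu [10] showed that a system satisfying CRCQ can be rewritten locally so that the Mangasarian–Fromovitz qualification (MFCQ) holds.

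Monte and de Oliveira [12] brought constant rank conditions to continuous-time programming. They treat inequalities by squared slacks and impose the rank condition on the enlarged system. In their Remark 5 they observe that the technique fails when the rank condition is placed on the active gradients, and they leave the search for another approach open. More recent work on continuous-time programs has used asymptotic KKT conditions [13, 14].

In this paper, a substitute for squared slacks is constructed under constant rank. The hypothesis, called *constant rank along faces* (CRF), is implied by CRCQ and by its relaxed version. There are two main results.

1. A set has a local $C^k$ parametrization by bound constraints that is open with a linear rate **if and only if** it has a $C^k$ description satisfying (CRF) (Theorem 1). The sufficiency part is a nonlinear Minkowski–Weyl theorem. MFCQ cannot replace (CRF), and a $C^2$ change of variables cannot replace the parametrization (Examples 1 and 2).
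2. A **compact** feasible set with $C^k$ data, $k\ge2$, that satisfies (CRF) everywhere is globally the image of a compact set satisfying LICQ (Theorem 2). The map preserves local optima and first and second order conditions (Theorem 3). Squared slacks then give an unconstrained problem on a compact manifold (Corollary 1).

To my knowledge, such reformulations were previously available under LICQ and for particular families such as polytopes, but not under CRCQ. Blow-ups of corners, as in Kottke and Melrose [8], do not serve this purpose, because the blow-down map loses tangent directions. The results are structural, and the number of new variables can be exponential in the number of constraints.

Rank conditions indexed by faces appear in Andreani et al. [2], and rank conditions imposed only on a manifold appear in [18]. For the largest face, (CRF) is a weak form of the constant rank of the subspace component of [3]. The correction formulas (4) and (9) below are nonlinear versions of the Boolean sums used in blending-function interpolation [6].

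Section 2 contains the definitions and Section 3 the technical lemmas. The local and global theorems are proved in Sections 4 and 5. Section 6 treats optimality conditions, including the question of [12].

## 2 Preliminaries

The basic problem is

$$\text{maximize } f(x)\quad\text{subject to}\quad x\in X=\{x\in\mathbb R^n: h(x)=0,\ g(x)\ge0\},\tag{P}$$

where $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^k$, $1\le k\le\infty$. Gradients act as row vectors. For $J\subset\{1,\dots,m\}$, put

$$c_J=(h,g_J),\qquad X_J=\{x\in X:g_J(x)=0\},\qquad \operatorname{res}_J(x)=|c_J(x)|+|\min\{g(x),0\}|.$$

For $x\in X$, let $A(x)$ be the set of active inequalities and $T_X(x)$ the Bouligand tangent cone. The linearized cone is

$$L(x)=\{d:\nabla h(x)d=0,\ \nabla g_j(x)d\ge0\ \ (j\in A(x))\}.$$

A multiplier at $x$ is a pair $(\alpha,\beta)$ with $\beta\ge0$ and $\beta\cdot g(x)=0$ such that $\mathcal L=f+\alpha\cdot h+\beta\cdot g$ has zero gradient at $x$. The critical cone is $\{d\in L(x):\nabla f(x)d=0\}$. A KKT point is a *strong second order point* if $\nabla^2\mathcal L(x)[d,d]\le0$ for every critical $d$ and every multiplier.

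Fix $\bar x\in X$. Faces of $L(\bar x)$ are nonempty and include $L(\bar x)$ itself. For a face $E$, let $J(E)$ be the set of $j\in A(\bar x)$ such that $\nabla g_j(\bar x)$ vanishes on $E$. Then $\operatorname{span}E=\ker\nabla c_{J(E)}(\bar x)$. Choose components $b_E$ of $c_{J(E)}$ whose gradients at $\bar x$ form a basis of the row space of $\nabla c_{J(E)}(\bar x)$, and set

$$N_E=\{x:b_E(x)=0\},\qquad S_E=\{x\in N_E:g_j(x)\ge0\ \ (j\in A(\bar x)\setminus J(E))\}.$$

Near $\bar x$, the set $N_E$ is a $C^k$ graph over $\operatorname{span}E$. Projection onto this graph is a $C^k$ retraction $\pi_E$, which is analytic if the data are.

**Definition 1** The system has *constant rank along faces* (CRF) at $\bar x$ if, for every face $E$ of $L(\bar x)$ and some choice of $b_E$, the rank of $\nabla c_{J(E)}$ is constant on $S_E$ near $\bar x$.

**Remark 1** The relaxed CRCQ asks that $\nabla c_J$ have constant rank on a full neighborhood of $\bar x$ for every $J\subset A(\bar x)$. It follows from CRCQ and implies (CRF).

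The condition in [12, Definition 2] is much stronger. The Jacobian of the squared slack system at $\bar x$ has rank $\operatorname{rank}\nabla h(\bar x)+m$ when all slacks are nonzero. At the reference slacks its rank is $\operatorname{rank}\nabla c_{A(\bar x)}(\bar x)+m-|A(\bar x)|$. Equality forces the active gradients to be independent modulo those of $h$, which excludes even the apex of a square pyramid.

An *orthant* is a set $K=\mathbb R^l\times\mathbb R^N_+$. The support of $y\in K$ is the set of its sign-constrained coordinates that are positive.

**Definition 2** Let $X\subset\mathbb R^n$ be any set. A *regular $C^k$ chart* of $X$ at $\bar x$ is a $C^k$ map $\Phi$, defined near $0\in\mathbb R^{l+N}$, with $\Phi(0)=\bar x$ and the following property. For some $\kappa$, all $y\in K$ near $0$ and all $x\in X$ near $\bar x$,

$$\Phi(y)\in X,\qquad \operatorname{dist}\big(y,K\cap\Phi^{-1}(x)\big)\le\kappa|\Phi(y)-x|.\tag{1}$$

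A chart need not be injective. Taking limits of difference quotients in (1) gives, for $y\in K$ near $0$,

$$T_X(\Phi(y))=D\Phi(y)T_K(y),\quad\text{and each $d$ in this cone has a preimage $\nu\in T_K(y)$ with }|\nu|\le\kappa|d|.\tag{2}$$

Two classical results will be used. By Robinson's theorem [15], a system satisfying MFCQ at $\bar x$ has an error bound: near $\bar x$, the distance to its feasible set is at most a constant times the constraint violation.

The second is Whitney's extension theorem [17]. Let functions $G_\alpha$, $|\alpha|\le k$, be given on a compact set. Suppose that, for every finite $r\le k$ and $|\alpha|\le r$,

$$G_\alpha(s')-\sum_{|\beta|\le r-|\alpha|}G_{\alpha+\beta}(s)\frac{(s'-s)^\beta}{\beta!}=o(|s'-s|^{r-|\alpha|})$$

uniformly. Then the $G_\alpha$ are the restrictions of the derivatives of a $C^k$ function.

## 3 Technical Lemmas

**Lemma 1** *The rank of $\nabla c_{J(E)}$ is constant on $S_E$ near $\bar x$ if and only if $c_{J(E)}=0$ on $S_E$ near $\bar x$.*

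*Proof* At a point of $N_E$ near $\bar x$, the rank equals its value at $\bar x$ exactly when the differential of $c_{J(E)}|_{N_E}$ vanishes.

Use graph coordinates on $N_E$ centered at $\bar x$, and take $e$ in the relative interior of $E$. Near $0$, every inequality defining $S_E$ increases strictly in the direction $e$. Thus $S_E$ is locally the closure of its interior in $N_E$, so a function vanishing on $S_E$ has zero differential there.

Conversely, let $x\in S_E$ be small and put $t=C|x|$, with $C$ large and fixed. The broken line through $0,\ te,\ te+x,\ x$ lies in $S_E$. Integrating along it gives $c_{J(E)}(x)=0$. □

**Lemma 2** *Let $\gamma$ be $C^1$ near $0$, with $D\gamma(0)\ge0$ on an orthant $K$. Suppose that $\gamma$ vanishes near $0$ on the face $\{y\in K:D\gamma(0)y=0\}$. Then $\frac12D\gamma(0)y\le\gamma(y)\le2D\gamma(0)y$ for small $y\in K$.*

*Proof* Integrate from the coordinate projection of $y$ onto that face to $y$. Only coordinates with $\partial_i\gamma(0)>0$ change, and they increase. □

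**Lemma 3** *Let $\Phi$ be $C^1$, with $\Phi(0)=\bar x$, $M=D\Phi(0)$ and $MK=L(\bar x)$. Suppose that, near $0$, $h\circ\Phi=0$ on $K$, and $g_j\circ\Phi=0$ on $\{y\in K:\nabla g_j(\bar x)My=0\}$ for each $j\in A(\bar x)$. Then $\Phi$ is a regular chart of $X$, and for small $y\in K$,*

$$\tfrac12\nabla g_j(\bar x)My\le g_j(\Phi(y))\le2\nabla g_j(\bar x)My,\qquad j\in A(\bar x).\tag{3}$$

*Proof* Lemma 2 gives (3), and hence $\Phi(y)\in X$.

If (1) fails, there are $y_i\to0$ in $K$ and $x_i\to\bar x$ in $X$ that violate it with $\kappa=i$. Put $\varepsilon_i=\max\{1/i,|\Phi(y_i)-x_i|^{1/2}\}$. Let $u_i$ minimize

$$|\Phi(u)-x_i|+\varepsilon_i|u-y_i|$$

over the intersection of $K$ with a fixed small closed ball. Then $|u_i-y_i|\le|\Phi(y_i)-x_i|/\varepsilon_i$. Therefore $u_i\to0$ and $\Phi(u_i)\ne x_i$.

Pass to a subsequence on which the support of $u_i$ is constant and $(x_i-\Phi(u_i))/|x_i-\Phi(u_i)|$ tends to a unit vector $d$. Let $u\in K$ have that support. The minimality of $u_i$ gives, in the limit, $d\cdot M\nu\le0$ for all $\nu\in T_K(u)=K+\mathbb Ru$. Now

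$$MT_K(u)=L(\bar x)+\mathbb RMu=\{d':\nabla h(\bar x)d'=0,\ \nabla g_j(\bar x)d'\ge0\text{ if }j\in A(\bar x),\ \nabla g_j(\bar x)Mu=0\}.$$

For the indices appearing here, $g_j(\Phi(u_i))=0\le g_j(x_i)$. Moreover, $h$ vanishes at both points. Hence $d\in MT_K(u)$, so $|d|^2\le0$, a contradiction. □

**Lemma 4** *Assume (CRF) at $\bar x$, and let $M$ be a linear map with $MK=L(\bar x)$. There is a $C^k$ map $\Phi$ with $D\Phi(0)=M$ that satisfies the assumptions of Lemma 3. It is analytic if the data are.*

*Proof* For a face $E$, the set $K_E=K\cap M^{-1}E$ is a face of $K$, and $MK_E=E$. Let $P_E$ be the coordinate projection onto $\operatorname{span}K_E$. Then $P_EK_F=K_{E\cap F}$ for every face $F$.

Start with $\Phi(y)=\bar x+My$. Treat the faces in order of nondecreasing dimension, and at the face $E$ replace $\Phi$ by

$$\tilde\Phi(y)=\Phi(y)+\pi_E(\Phi(P_Ey))-\Phi(P_Ey).\tag{4}$$

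The value and derivative at $0$ do not change, since $D\pi_E(\bar x)$ is the identity on $\operatorname{span}E$. We show by induction that, near $0$, the current map sends $K_F$ into $X_{J(F)}$ for every face $F$ already treated.

Let $F$ precede $E$, and let $y\in K_F$. Then $E\cap F$ also precedes $E$, so $\Phi(P_Ey)\in X_{J(E\cap F)}\subset N_E$. Thus $\tilde\Phi(y)=\Phi(y)$.

Now let $y\in K_E$. Then $\tilde\Phi(y)=\pi_E(\Phi(y))\in N_E$. For $j\in A(\bar x)\setminus J(E)$, the face $F=E\cap\ker\nabla g_j(\bar x)$ precedes $E$, so $g_j\circ\tilde\Phi=0$ on $K_F$. Lemma 2, applied on $K_E$, gives $g_j(\tilde\Phi(y))\ge0$. Hence $\tilde\Phi(y)\in S_E$, and Lemma 1 gives $\tilde\Phi(y)\in X_{J(E)}$.

This completes the induction. The faces $L(\bar x)$ and $L(\bar x)\cap\ker\nabla g_j(\bar x)$ give the assumptions of Lemma 3. □

The last lemma extends to all the sets $X_J$ an error bound of the kind proved in [3].

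**Lemma 5** *Assume (CRF) at $\bar x$. Let $J\subset A(\bar x)$ and $E=L(\bar x)\cap\ker\nabla g_J(\bar x)$. Near $\bar x$,*

$$X_J=S_E\qquad\text{and}\qquad\operatorname{dist}(x,X_J)\le C\operatorname{res}_J(x).$$

*In particular, $T_X(x)=L(x)$ for all $x\in X$ near $\bar x$.*

*Proof* Every point of $X$ near $\bar x$ is $\Phi(y)$ for a small $y\in K$, with $\Phi$ as in Lemma 4. By (3), $X_J=X_{J(E)}$ near $\bar x$. By Lemma 1, this set is $S_E$. The system defining $S_E$ satisfies MFCQ, so $\operatorname{dist}(x,X_J)\le C\operatorname{res}_{J(E)}(x)$.

Let $j\in J(E)$. Farkas' lemma gives $\beta_i\ge0$ and $\alpha$ such that

$$\Theta=g_j+\sum_{i\in A(\bar x)}\beta_ig_i+\alpha\cdot c_J$$

has zero gradient at $\bar x$. Testing on the relative interior of $E$ shows that $\beta_i=0$ for $i\notin J(E)$. Thus $\Theta$ vanishes on $X_J$ near $\bar x$, and $|\Theta(x)|\le o(1)\operatorname{dist}(x,X_J)$ as $x\to\bar x$. It follows that

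$$|g_j(x)|\le C\operatorname{res}_J(x)+o(1)\operatorname{dist}(x,X_J).$$

Substitution and absorption of the last term prove the error bound. Its case $J=\emptyset$ gives $T_X(x)=L(x)$. □

## 4 Local Reduction to Bound Constraints

**Theorem 1** *Let $X\subset\mathbb R^n$, $\bar x\in X$ and $1\le k\le\infty$. The following are equivalent.*

*(a) $X$ has a regular $C^k$ chart at $\bar x$.*

*(b) Near $\bar x$, $X$ is the feasible set of a finite $C^k$ system satisfying (CRF) at $\bar x$.*

*If the system in (b) is analytic, the chart can be taken analytic.*

*Proof* Assume (b). The Minkowski–Weyl theorem provides $K$ and $M$ with $MK=L(\bar x)$. Lemmas 3 and 4 then give (a) and the last assertion.

Assume (a), and put $M=D\Phi(0)$ and $C=MK$. For a face $E$ of $C$, let $K_E=K\cap M^{-1}E$. For $y\in K$, let $E(y)$ be the smallest face of $C$ containing $My$. The constraints are recovered in three steps.

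STEP 1: (The chart respects faces) Suppose that $y_i\to0$ in $K$, with constant support and $E(y_i)=E$. Then $MT_K(y_i)=C+\operatorname{span}E$. By (2), including the bound on preimages,

$$T_X(\Phi(y_i))\longrightarrow C+\operatorname{span}E\tag{5}$$

in the Painlevé–Kuratowski sense. The limit has lineality space $\operatorname{span}E$, and so it determines $E$. There are finitely many supports. Hence, for small $y,y'\in K$,

$$\Phi(y)=\Phi(y')\ \Longrightarrow\ E(y)=E(y').\tag{6}$$

For $y$ in the relative interior of $K_E$, the subspace $D\Phi(y)\operatorname{span}K_E$ lies in $T_X(\Phi(y))$. By (5), its dimension is at most $\dim E$ when $y$ is small. The bound extends to the relative boundary by continuity, and equality holds at $0$. Thus

$$\operatorname{rank}\big(D\Phi(y)|_{\operatorname{span}K_E}\big)=\dim E\qquad\text{for small }y\in K_E.\tag{7}$$

STEP 2: (Each face is mapped into a smooth graph) On $\operatorname{span}K_E$, write $\Phi-\bar x=\psi+\eta$, with $\psi\in\operatorname{span}E$ and $\eta\perp E$. Then $D\psi(0)$ is onto $\operatorname{span}E$, and $D\eta(0)=0$.

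Let $y,y'\in K_E$ be small. By (1) and (6), there is $y''\in K_E$ with $\Phi(y'')=\Phi(y')$ and $|y''-y|\le\kappa|\Phi(y')-\Phi(y)|$. Near $0$, the Lipschitz constant of $\eta$ is at most $1/(2\kappa)$. Therefore

$$|y''-y|\le2\kappa|\psi(y')-\psi(y)|.\tag{8}$$

In particular, $\psi(y)=\psi(y')$ implies $\Phi(y)=\Phi(y')$. So $\eta=G\circ\psi$ on $K_E$ near $0$, for some function $G$.

Choose $C^k$ coordinates $(s,u)$ on $\operatorname{span}K_E$ with $s=\psi$, and put $\eta_\alpha=\partial_s^\alpha\eta$. By (7), $\partial_u\eta=0$ on $K_E$. Since $K_E$ is the closure of its relative interior, every derivative of $\eta$ of order at most $k$ that involves $u$ vanishes on $K_E$.

If $y$ is a relative interior point of $K_E$, then $G$ is $C^k$ near $\psi(y)$, and $\eta_\alpha(y)=\partial^\alpha G(\psi(y))$. By continuity, this identity holds at every small point of $K_E$ whose image has a neighborhood on which $G$ is $C^k$.

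Now suppose that $\psi(y)=\psi(y')$. Approximate $y$ by relative interior points $y_i$. By (8), there are $y_i'\to y'$ in $K_E$ with $\psi(y_i')=\psi(y_i)$. Then $\eta_\alpha(y_i')=\eta_\alpha(y_i)$, and in the limit $\eta_\alpha(y')=\eta_\alpha(y)$. Thus $G_\alpha(\psi(y))=\eta_\alpha(y)$ is well defined.

Apply Taylor's formula to $\eta_\alpha$ between $y$ and $y''$. All terms involving $u$ vanish, and (8) bounds the remainder as Whitney's theorem requires. This holds uniformly on the image of a small compact neighborhood of $0$ in $K_E$. Hence $G$ has a $C^k$ extension $G_E:\operatorname{span}E\to E^\perp$ from that image, with $G_E(0)=0$ and $DG_E(0)=0$.

STEP 3: (The constraints) Let $\operatorname{pr}_E$ be the orthogonal projection onto $\operatorname{span}E$. Let $E_j$ be the facets of $C$, with inner normals $n_j\in\operatorname{span}C$. Writing $\xi=x-\bar x$, define

$$h(x)=\xi-\operatorname{pr}_C\xi-G_C(\operatorname{pr}_C\xi),\qquad g_j(x)=n_j\cdot\big(\xi-G_{E_j}(\operatorname{pr}_{E_j}\xi)\big).$$

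The linearized cone of this system is $C$. Near $0$, $h\circ\Phi=0$ on $K$ and $g_j\circ\Phi=0$ on $K_{E_j}$. By Lemma 3, $\Phi$ is a regular chart of its feasible set. Two sets with the same regular chart coincide near $\bar x$.

Finally, fix a face $E$. Apply Lemma 3 to $\Phi|_{\operatorname{span}K_E}$ and to the system defining $S_E$, whose linearized cone is $E$. Every point of $S_E$ near $\bar x$ is then the image of a small point of $K_E$. Thus $c_{J(E)}=0$ on $S_E$ near $\bar x$, and Lemma 1 gives (CRF). □

**Example 1** The system $x_3\ge0$, $x_3\ge x_1x_2$ satisfies MFCQ everywhere. Its tangent cone at the origin is a half-space. If it had a regular $C^1$ chart there, Step 3 would describe it by one inequality with nonzero gradient. But its tangent cone at $(t,0,0)$, $t\ne0$, is a wedge with two facets. So no such chart exists.

**Example 2** In $\mathbb R^3$, let $n_j=(\cos\frac{2\pi j}7,\sin\frac{2\pi j}7,1)$ and $g_j(x)=n_j\cdot x+q_j(x)$ for $j=1,\dots,7$, where the $q_j$ are quadratic forms. Any three normals are independent, so CRCQ holds at $0$.

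Suppose that a $C^2$ diffeomorphism maps a polyhedral cone onto $X$ near $0$. After a linear change of variables, it has the form $x+Q(x)+o(|x|^2)$ with $Q$ quadratic, and the cone is $L(0)$. Boundary points go to boundary points, so $n_j\cdot Q+q_j=0$ on each plane $n_j^\perp$.

The map $Q$ has 18 coefficients, whereas the restrictions of the $q_j$ to these planes have 21. For generic $q_j$, therefore, no such diffeomorphism exists.

## 5 Global Reduction to Linearly Independent Constraints

Truncating local charts creates artificial boundaries, and with them spurious KKT points. The global construction instead uses weights on a fine net, constrained to concentrate near a movable center.

**Theorem 2** *Let $h,g$ be $C^k$, $2\le k\le\infty$. Suppose that $X$ is nonempty and compact and that (CRF) holds at every point of $X$. Then there are a compact set $Y$ in a Euclidean space and a $C^k$ map $\Phi$ such that:*

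*(i) $Y$ is given by finitely many $C^\infty$ constraints satisfying LICQ at every point of $Y$;*

*(ii) $\Phi:Y\to X$ is open and surjective;*

*(iii) $D\Phi(y)T_Y(y)=T_X(\Phi(y))$ for every $y\in Y$.*

*Proof* A small scale $\delta>0$ is used. In Steps 1–4, all constants are independent of $\delta$.

STEP 1: (A net adapted to the faces) By Lemma 5 and compactness, there is $\kappa_0$ with the following property. If $\operatorname{dist}(x,X)\le1$ and $\operatorname{res}_J(x)$ is sufficiently small, then $X_J\neq\emptyset$ and $\operatorname{dist}(x,X_J)\le\kappa_0\operatorname{res}_J(x)$.

We construct $a>0$ and finite sets $V=V_\delta\subset X$ such that:

- (V1) for $v\in V$, each $g_j(v)$ is either zero or at least $a\delta$;
- (V2) for every $J$, each point of $X_J$ is within $\delta/4$ of $V\cap X_J$;
- (V3) the number of points of $V$ in any ball of radius $200\delta$ is bounded.

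Take $a=a_0<\dots<a_{m+1}$, with large successive ratios and $a_{m+1}$ small. Given $x\in X$, some interval $(a_i\delta,a_{i+1}\delta]$ contains none of the $m$ values $g_j(x)$. Project $x$ onto $X_J$, where $J=\{j:g_j(x)\le a_i\delta\}$. The displacement is at most $\kappa_0\sqrt m\,a_i\delta\le\delta/8$, and the other constraints remain at least $a\delta$.

Thus every $x\in X$ is within $\delta/8$ of a point that satisfies (V1) and keeps all the active constraints of $x$ active. In each $X_J$, choose a maximal $\delta/8$-separated set of points satisfying (V1). The union of these sets is the required $V$.

STEP 2: (Interpolation) Let $\Sigma$ be the set of probability vectors $\mu$ on $V$ whose support has diameter at most $200\delta$. It is a union of simplices, the Vietoris–Rips complex of $V$. Write $e_v$ for the unit mass at $v$, and put $b(\mu)=\sum\mu_vv$.

Call a map $\Psi$ *admissible* if it is $C^k$ on each simplex and there satisfies

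$$\Psi(\mu)=b(\mu)+O(\delta^2),\qquad D\Psi(\mu)(e_v-e_w)=v-w+O(\delta^2).$$

Two observations are needed. First, let $\rho$ be a $C^2$ map, independent of $\delta$, that fixes the vertices of a simplex. By Taylor's formula, $\rho\circ\Psi$ is admissible on that simplex whenever $\Psi$ is.

Second, suppose that $\Psi$ is admissible on a simplex, and that $g_j\circ\Psi$ vanishes on the face spanned by its vertices in $X_{\{j\}}$. Then, for small $\delta$,

$$\frac{a\delta}2\sum_{v\notin X_{\{j\}}}\mu_v\ \le\ g_j(\Psi(\mu))\ \le\ C\sum_{v\notin X_{\{j\}}}\mu_v.\tag{$*$}$$

Indeed, if that face has a vertex $w$, the derivative of $g_j\circ\Psi$ along $e_v-e_w$ is $g_j(v)+O(\delta^2)$. Integrate from the face and use (V1). If the face is empty, use $g_j(\Psi(\mu))=\sum\mu_vg_j(v)+O(\delta^2)$.

Fix $J$ with $X_J\ne\emptyset$. By Lemma 5, each point of $X_J$ has a neighborhood $U$ and a $C^k$ map $\pi$ on $U$, namely the retraction $\pi_E$, with two properties:

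- $\pi$ fixes $X_J\cap U$;
- a point of $\pi(U)$ belongs to $X_J$ if it satisfies $g_j\ge0$ for all $j\notin J$.

Choose finitely many such pairs $(U_i,\pi_i)$, and smooth cutoffs $\theta_i$ compactly supported in $U_i$, so that the interiors of the sets $\{\theta_i=1\}$ cover $X_J$. Each map $\rho_i=\mathrm{id}+\theta_i(\pi_i-\mathrm{id})$ fixes $X_J$. Let $\rho_J$ be their composition, applied in the order $i=1,2,\dots$.

Let $m_J(\mu)$ be the mass of $\mu$ in $X_J$, and let $P_J\mu$ be the normalized restriction of $\mu$ to $X_J$. Fix a smooth $\theta$ with $\theta=0$ on $(-\infty,\frac12]$ and $\theta(1)=1$. Start with $\Psi=b$. Treat the sets $J$ with $X_J\ne\emptyset$ in order of nonincreasing cardinality, replacing $\Psi$ by

$$\tilde\Psi(\mu)=\Psi(\mu)+\theta(m_J(\mu))\big[\rho_J(\Psi(P_J\mu))-\Psi(P_J\mu)\big].\tag{9}$$

The correction is taken to be zero when $m_J(\mu)\le\frac12$. The first observation shows that admissibility is preserved. So is the identity $\Psi(e_v)=v$.

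We claim that, for every set $J'$ already treated, vectors supported in $X_{J'}$ are mapped into $X_{J'}$. Let $J'$ precede $J$, and let $\mu$ be supported in $X_{J'}$. Then $P_J\mu$, when defined, is supported in $X_{J\cup J'}$, and $J\cup J'$ precedes $J$. Hence $\Psi(P_J\mu)\in X_J$, and the correction vanishes.

Next consider a simplex with vertices in $X_J$, on which $\tilde\Psi=\rho_J\circ\Psi$. For $j\notin J$, its face with vertices in $X_{J\cup\{j\}}$ is already mapped into $X_{J\cup\{j\}}$, a set fixed by every $\rho_i$. By $(*)$, each partial composition $\Psi_i=\rho_i\circ\dots\circ\rho_1\circ\Psi$ satisfies $g_j\circ\Psi_i\ge0$.

All the points $\Psi_i(\mu)$ lie within $O(\delta)$ of one vertex in $X_J$. For small $\delta$, there is therefore an index $i$ with $\theta_i(\Psi_{i-1}(\mu))=1$. Then $\Psi_i(\mu)\in\pi_i(U_i)$, so $\Psi_i(\mu)\in X_J$, and the remaining maps fix this point. The claim follows.

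The last set treated is $J=\emptyset$. We obtain an admissible map $\Psi:\Sigma\to X$ that satisfies $(*)$ for every $j$.

STEP 3: (Limit polyhedra) Consider any sequences $\delta_i\to0$ and $x_i\in X$. Pass to a subsequence with $x_i\to\bar x$ and $g_j(x_i)/\delta_i\to\gamma_j\in[0,\infty]$. Put

$$P=\{q:\nabla h(\bar x)q=0,\ \gamma_j+\nabla g_j(\bar x)q\ge0\text{ whenever }\gamma_j<\infty\}.$$

By (V3), we may also assume that the rescaled points $(v-x_i)/\delta_i$, for $v\in V$ within $200\delta_i$ of $x_i$, converge. Their limits lie in $P$ and will be called *nodes*. By (V1), a constraint of $P$ is active at a node exactly when it is eventually active at the corresponding vertices.

Let $q\in P$, $|q|\le2$, have active set $J$. Then $\operatorname{res}_J(x_i+\delta_iq)=o(\delta_i)$. By the error bound and (V2), the smallest face of $P$ containing $q$ has a node within $1/4$ of $q$. This implies the following property.

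> (N) Let $q_0\in P$ with $|q_0|\le1$. If $d\cdot(v-q_0)\le0$ for all nodes $v$ within $5/4$ of $q_0$, then $d$ is an outer normal to $P$ at $q_0$.

Otherwise, let $q$ maximize $d\cdot q$ over the points of $P$ with $|q-q_0|\le1$. Then $d\cdot(q-q_0)>0$. There is $t\ge0$, equal to zero unless $|q-q_0|=1$, such that $d-t(q-q_0)$ is an outer normal to $P$ at $q$. Testing at $q_0$ gives $d\cdot(q-q_0)\ge t$.

Take a node $v$ in the smallest face containing $q$, with $|v-q|\le1/4$. Then $d\cdot(v-q)=t(q-q_0)\cdot(v-q)\ge-t/4$. Hence $d\cdot(v-q_0)>0$, a contradiction.

A first consequence of (N) is

$$\sup_{x\in X}\operatorname{dist}\big(x,\operatorname{conv}\{v\in V:|v-x|\le2\delta\}\big)=o(\delta).\tag{10}$$

If (10) failed, separation would give a limit polyhedron and a vector $d$ with $d\cdot v<0$ at all nodes of norm less than $2$. By (N), $d$ would be normal to $P$ at $0$. It would then vanish at a nearby node in the smallest face containing $0$, which is impossible.

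STEP 4: (Uniform openness of $\Psi$) There is $\kappa$ such that the following holds for all small $\delta$.

> (O) Let $\operatorname{diam}\operatorname{supp}\mu\le120\delta$ and $x=\Psi(\mu)$. Let $x'\in X$ satisfy $|x'-x|\le\delta/\kappa^2$. Then $x'=\Psi(\mu')$ for some $\mu'$ with $\|\mu'-\mu\|_1\le\kappa|x'-x|/\delta$ and with $\mu'_v\le\mu_v$ whenever $|v-x|>3\delta$.

Otherwise there are counterexamples $\mu_i,x_i,x_i'$ with $\kappa=i$ and $\delta_i\to0$. The probability vectors satisfying the last condition of (O) form a compact subset of one simplex of $\Sigma$. Let $\mu_i^*$ minimize over this set the function

$$|\Psi(\mu')-x_i'|/\delta_i+\|\mu'-\mu_i\|_1/i.$$

Comparison with $\mu_i$ shows that $x_i^*=\Psi(\mu_i^*)$ differs from $x_i'$ and that $x_i^*-x_i=o(\delta_i)$.

Pass to a limit as in Step 3, with the support of $\mu_i^*$ constant and $(x_i'-x_i^*)/|x_i'-x_i^*|\to d$. Mass can be moved from any vertex in that support to any vertex within $3\delta_i$ of $x_i$. Minimality therefore gives $d\cdot(v-w)\le0$ for every support node $w$ and every node $v$ with $|v|<3$.

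The origin lies in the convex hull of the support nodes. Choose a convex combination $q_0$ of them, with all weights positive and $|q_0|\le1$. By (N), $d$ is an outer normal to $P$ at $q_0$.

If constraint $j$ is active at $q_0$, it is active at all the support vertices for large $i$. Then $(*)$ gives $g_j(x_i^*)=0\le g_j(x_i')$, so $\nabla g_j(\bar x)d\ge0$. Likewise $\nabla h(\bar x)d=0$. Thus the unit vector $d$ is both tangent and normal to $P$ at $q_0$, a contradiction.

STEP 5: (The set $Y$) Let $\omega(s)=\exp(1/(60^2-s))$ for $0\le s<60^2$. This function is convex and has $\omega'(0)>0$. Define

$$\chi_v(\zeta)=\begin{cases}1/\omega(|v-\zeta|^2/\delta^2),&|v-\zeta|<60\delta,\\0,&\text{otherwise.}\end{cases}$$

Each $\chi_v$ is smooth and vanishes to infinite order at its zeros. Put

$$\hat Y=\Big\{(\zeta,\lambda)\in\mathbb R^n\times\mathbb R^V_+:\sum_v\lambda_v\chi_v(\zeta)=1\Big\},\qquad Y=\Big\{(\zeta,\lambda)\in\hat Y:\sum_v\lambda_v\le\tau\Big\}.$$

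The constraints of $\hat Y$ satisfy LICQ. By Sard's theorem, choose $\tau\in(\omega(40^2),\omega(50^2))$ to be a regular value of $\sum\lambda_v$ on each of the finitely many strata of $\hat Y$ with fixed support. Then $Y$ is compact and satisfies (i).

Define

$$\Phi(\zeta,\lambda)=\Psi(\mu),\qquad\mu_v=\lambda_v\chi_v(\zeta).$$

Locally on $\hat Y$, the vector $\mu$ stays in one simplex of $\Sigma$. Hence $\Phi$ is $C^k$, and a partition of unity extends it to a neighborhood of $Y$.

For $y=(\zeta,\lambda)\in Y$, one has

$$W(\zeta,\mu):=\sum_{v\in\operatorname{supp}\mu}\mu_v\,\omega(|v-\zeta|^2/\delta^2)\le\tau.$$

Jensen's inequality gives $|b(\mu)-\zeta|\le50\delta$. So the vertices at which (O) may add mass lie within $54\delta$ of $\zeta$, where $\chi_v(\zeta)>0$.

Apply (O), keeping fixed $\zeta$ and those $\lambda_v$ with $\chi_v(\zeta)=0$. Every $x'\in X$ near $x=\Phi(y)$ then has a preimage in $\hat Y$ within $C(y)|x'-x|$ of $y$. Consequently,

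$$D\Phi(y)T_{\hat Y}(y)=T_X(x).\tag{11}$$

If $\sum\lambda_v<\tau$, this also proves openness at $y$ and (iii).

STEP 6: (The last constraint creates no obstruction) Suppose that $\sum\lambda_v=\tau$. We find points $y_s=(\zeta_s,\lambda_s)\in\hat Y$, for small $s>0$, and $c>0$ such that

$$\Phi(y_s)=x,\qquad|y_s-y|=O(s),\qquad\sum_v\lambda_{s,v}\le\tau-cs.\tag{12}$$

If some $\lambda_v>0$ has $\chi_v(\zeta)=0$, decrease it. Otherwise $W(\zeta,\mu)=\tau$. If $\nabla_\zeta W\ne0$, move $\zeta$ in a descent direction and adjust $\lambda$ so that $\mu$ stays fixed.

It remains to treat $\nabla_\zeta W=0$. In this case $\zeta$ lies in the convex hull of $\operatorname{supp}\mu$. Since $\tau>\omega(40^2)$, the support contains vertices $v,w$ with $|v-w|\ge40\delta$.

Their midpoint $q$ is within $O(\delta^2)$ of $\Psi((e_v+e_w)/2)\in X$. By (10), there is a probability vector $\sigma$, supported within $3\delta$ of $q$, with $b(\sigma)=q+o(\delta)$. Put $r=|q-\zeta|/\delta<60$. Then

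$$60^2>\frac{|v-\zeta|^2+|w-\zeta|^2}{2\delta^2}\ge r^2+400\ge(r+3)^2+31.$$

For small $s$, the vector $\tilde\mu_s=\mu+s(2\sigma-e_v-e_w)$ is therefore a probability vector supported in the open ball of radius $60\delta$ about $\zeta$. Convexity of $\omega$ gives

$$W(\zeta,\tilde\mu_s)\le\tau-62\,\omega'(0)s.$$

By admissibility, $|\Psi(\tilde\mu_s)-x|\le s\delta\varepsilon(\delta)$, where $\varepsilon(\delta)\to0$ independently of $y$. Use (O) to correct $\tilde\mu_s$ to a vector $\mu_s$ with $\Psi(\mu_s)=x$. For small $s$, the correction increases $W$ by at most $\kappa\varepsilon(\delta)\omega(55^2)s$.

Fix $\delta$ so small that $\kappa\varepsilon(\delta)\omega(55^2)\le31\omega'(0)$. Set $\zeta_s=\zeta$, and set $\lambda_{s,u}=\mu_{s,u}/\chi_u(\zeta)$ on the support of $\mu_s$ and zero elsewhere. This gives (12).

By (12), $y$ is a limit of points of its own fiber at which $\Phi$ is open. Hence $\Phi$ is open at $y$. A cluster point of $(y_s-y)/s$ belongs to $T_{\hat Y}(y)\cap\ker D\Phi(y)$ and strictly decreases $\sum\lambda_v$. Adding a large multiple of it to the preimages in (11) proves (iii).

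Finally, $\Phi(Y)$ is open and closed in $X$. It contains $V$, because $\Phi(v,\omega(0)e_v)=v$. By Theorem 1, $X$ is locally connected, so it has finitely many components. For small $\delta$, (V2) shows that $V$ meets all of them. Thus $\Phi(Y)=X$. □

## 6 Optimality Conditions for Nonlinear and Continuous-Time Problems

**Theorem 3** *Let $k\ge2$ and $f\in C^2$. Let $\Phi:Y\to X$ be the map constructed in Theorem 2, or the chart of Lemma 4 with $Y=K$ near $0$. Let $y\in Y$ and $x=\Phi(y)$. Then $y$ is a local maximizer, a KKT point or a strong second order point of $f\circ\Phi$ on $Y$ if and only if $x$ has the same property for (P).*

*Proof* Local maximizers correspond because $\Phi$ is continuous and open. Moreover, $D\Phi(y)T_Y(y)=T_X(x)=L(x)$, by Lemma 5. Farkas' lemma then shows that KKT points correspond. At such points, $D\Phi(y)$ maps the critical cone onto the critical cone.

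Let $\nu$ be critical at $y$, and put $d=D\Phi(y)\nu$. By LICQ, there is a smooth arc $y(t)\in Y$, $t\ge0$, starting at $y$ with velocity $\nu$, that keeps active every active constraint whose derivative vanishes on $\nu$. The second derivative of $f(\Phi(y(t)))$ at $0$ equals the Hessian of the Lagrangian on $Y$, evaluated at $\nu$.

Let $(\alpha,\beta)$ be any multiplier at $x$, and suppose that $\beta_j>0$. Then $g_j(x)=0$ and $\nabla g_j(x)d=0$. By (3) or $(*)$, $g_j\circ\Phi$ is bounded above and below by positive multiples of a sum of terms $\lambda_i\chi_i$. Here the $\lambda_i$ are sign-constrained coordinates, and $\chi_i\equiv1$ in the local case.

Each of these terms is $o(t)$ along the arc. If $\chi_i(y)>0$, this forces $\lambda_i$ and its velocity to vanish, so the term is identically zero on the arc. If $\chi_i(y)=0$, the term vanishes to infinite order. Hence $g_j(\Phi(y(t)))=o(t^2)$, and

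$$f(\Phi(y(t)))=\mathcal L(\Phi(y(t)))+o(t^2)=f(x)+\tfrac12t^2\nabla^2\mathcal L(x)[d,d]+o(t^2).$$

The two quadratic forms therefore agree on corresponding critical directions. □

**Corollary 1** *Under the assumptions of Theorem 2, there are a compact $C^\infty$ manifold $\mathcal M$ without boundary and an open $C^k$ surjection $\Pi:\mathcal M\to X$ with the following properties, for every $f\in C^2$.*

*(i) A point $w$ is a local maximizer of $f\circ\Pi$ if and only if $\Pi(w)$ is a local maximizer of (P).*

*(ii) If $f\circ\Pi$ has zero gradient and negative semidefinite Hessian at $w$, then $\Pi(w)$ is a KKT point of (P).*

*Proof* Write $Y=\{H=0,\ G\ge0\}$, and put

$$\mathcal M=\{(y,\sigma):H(y)=0,\ G_i(y)=\sigma_i^2\text{ for all }i\},\qquad\Pi(y,\sigma)=\Phi(y).$$

By LICQ, $\mathcal M$ is a compact manifold. Its projection onto $Y$ is open, which gives (i).

For (ii), we use the argument of [12, Theorem 3, Step 5]. At a critical point, the multipliers $\beta_i$ of the equations $G_i-\sigma_i^2=0$ satisfy $\beta_i\sigma_i=0$. If $\sigma_i=0$, the $\sigma_i$-axis is tangent to $\mathcal M$, and the Hessian in that direction is $-2\beta_i$. Hence $\beta_i\ge0$. So $y$ is a KKT point, and Theorem 3 applies. □

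For constraints that do not depend on time, the reduction passes to function spaces. The functional below is arbitrary, so it may incorporate a state equation and endpoint constraints.

**Corollary 2** *Let $\Pi$ be as in Corollary 1, and let $\mathcal P:L^\infty([0,T];X)\to[-\infty,\infty)$. Every $z\in L^\infty([0,T];X)$ has the form $\Pi\circ w$, with $w:[0,T]\to\mathcal M$ measurable. For any such $w$, the function $z$ is an $L^\infty$-local maximizer of $\mathcal P$ if and only if $w$ is an $L^\infty$-local maximizer of $\mathcal P(\Pi\circ\cdot)$.*

*Proof* By compactness, $\Pi$ is uniformly continuous and uniformly open. The latter means that for each $\varepsilon>0$ there is $\eta>0$ such that every point of $X$ within $\eta$ of $\Pi(w_0)$ has a preimage within $\varepsilon$ of $w_0$, for all $w_0\in\mathcal M$. These preimages can be chosen measurably in $t$ [4]. □

We return to the problem of [12], where the constraints depend on time:

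$$\text{maximize }\int_0^T\phi(z(t),t)\,dt\quad\text{subject to}\quad h(z(t),t)=0,\ \ g(z(t),t)\ge0\ \text{ a.e.},\quad z\in L^\infty.\tag{CTP}$$

The data are assumed continuous in $z$ and measurable in $t$. Local optimality refers to the $L^\infty$ norm.

**Theorem 4** *Let $\bar z$ be a local optimal solution of (CTP) with finite value. Suppose that, for almost every $t$, the data are $C^2$ near $\bar z(t)$ and the constraints at time $t$ satisfy (CRF) at $\bar z(t)$. Then $\bar z(t)$ is a strong second order point of the problem at time $t$ for almost every $t$, and there are measurable multipliers.*

*Suppose also that the gradients of the data are essentially bounded along $\bar z$. Suppose further that, almost everywhere, every linearly independent family of equality and active inequality gradients has Gram determinant at least a fixed $C>0$. Then the multipliers can be chosen in $L^\infty$.*

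*Proof* Let $\varepsilon$ be a radius of optimality. Let $\Gamma(t)$ consist of the points within $\varepsilon$ of $\bar z(t)$ that are feasible at time $t$ and have a larger value of $\phi(\cdot,t)$. This multifunction has a measurable graph.

If $\Gamma$ were nonempty on a set of positive measure, the measurable projection and selection theorems [4] would give a selection there. Substituting it for $\bar z$ on a subset of positive measure where the gain is bounded would contradict optimality. Thus $\bar z(t)$ is a local maximizer for almost every $t$. In the chart of Lemma 4, the origin is then a local maximizer on an orthant, and hence a strong second order point. Theorem 3 gives the first assertion.

By Carathéodory's theorem, some multiplier at time $t$ is supported on linearly independent gradients. There are finitely many possible supports. Each is valid on a measurable set of times and determines its multiplier measurably there. Choose the first valid support. Under the additional assumptions, Cramer's rule for the Gram matrix gives a uniform bound. □

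**Remark 2** Theorem 4 answers the question in [12, Remark 5], with the rank condition understood in Janin's sense. The ranks and neighborhoods may depend on $t$. Under CRCQ, the selection argument combined with [1] would also give this conclusion.

Constant rank of the full active family alone is insufficient. The constraints $z\ge0$ and $-z^2\ge0$ have this property, but there is no multiplier for the objective $z$.

**Remark 3** The map in Theorem 2 is not claimed to be open with a linear rate. Example 1 therefore does not decide whether the conclusions of Theorem 2 or Corollary 1 hold for every compact set satisfying MFCQ. That question is left open.

## References

1. Andreani, R., Echagüe, C.E., Schuverdt, M.L.: Constant-rank condition and second-order constraint qualification. J. Optim. Theory Appl. **146**, 255–266 (2010)
2. Andreani, R., Haeser, G., Mito, L.M., Ramírez, H., Silveira, T.P.: First- and second-order optimality conditions for second-order cone and semidefinite programming under a constant rank condition. Math. Program. **202**, 473–513 (2023)
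3. Andreani, R., Haeser, G., Schuverdt, M.L., Silva, P.J.S.: Two new weak constraint qualifications and applications. SIAM J. Optim. **22**, 1109–1135 (2012)
4. Castaing, C., Valadier, M.: Convex Analysis and Measurable Multifunctions. Lecture Notes in Mathematics 580. Springer, Berlin (1977)
5. Ding, L., Wright, S.J.: On squared-variable formulations. arXiv:2310.01784 (2023)
6. Gordon, W.J.: Blending-function methods of bivariate and multivariate interpolation and approximation. SIAM J. Numer. Anal. **8**, 158–177 (1971)
7. Janin, R.: Directional derivative of the marginal function in nonlinear programming. Math. Programming Stud. **21**, 110–126 (1984)
8. Kottke, C., Melrose, R.B.: Generalized blow-up of corners and fiber products. Trans. Amer. Math. Soc. **367**, 651–705 (2015)
9. Levin, E., Kileel, J., Boumal, N.: The effect of smooth parametrizations on nonconvex optimization landscapes. Math. Program. **209**, 63–111 (2025)
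10. Lu, S.: Implications of the constant rank constraint qualification. Math. Program. **126**, 365–392 (2011)
11. Minchenko, L., Stakhovski, S.: On relaxed constant rank regularity condition in mathematical programming. Optimization **60**, 429–440 (2011)
12. Monte, M.R.C., de Oliveira, V.A.: A constant rank constraint qualification in continuous-time nonlinear programming. Set-Valued Var. Anal. **29**, 61–81 (2021)
13. Monte, M.R.C., Moreira, R.B., de Oliveira, V.A.: Asymptotic KKT conditions for continuous-time nonlinear programming. arXiv:2605.12751 (2026)
14. Moreira, R.B., Monte, M.R.C., de Oliveira, V.A.: A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions. arXiv:2605.29898 (2026)
15. Robinson, S.M.: Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. SIAM J. Numer. Anal. **13**, 497–513 (1976)
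16. Valentine, F.A.: The problem of Lagrange with differential inequalities as added side conditions. In: Contributions to the Calculus of Variations 1933–1937. University of Chicago Press, Chicago (1937)
17. Whitney, H.: Analytic extensions of differentiable functions defined in closed sets. Trans. Amer. Math. Soc. **36**, 63–89 (1934)
18. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. Preprint, arXiv:2612.11373 (2026)
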